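# Equilibrium selection in repeated games with cost-dependent mistakes

Claude

*Autonomous unpublished manuscript*

Learning can select efficient equilibria of a repeated game when dissatisfied players err more often than satisfied ones. What is selected if the probability of a mistake depends only on what it costs? I introduce logit mistakes, with strong inertia, into Jindani's learning rule. The stage game is finite, has two players, and has a full-dimensional payoff set with a strictly individually rational point. Players are patient, have long memories, and tolerate a number of mistakes that is at least a fixed fraction of their planning horizon. Stochastically stable states are then subgame-perfect equilibria with payoffs near the weak Pareto frontier. If tolerance exceeds the horizon by a fixed factor, these equilibria are forgiving: after every history, payoffs are near an explicit bargaining solution of egalitarian type. The threshold is sharp. Below it, in the symmetric prisoner's dilemma, the selected equilibria can collapse to the minmax payoffs.

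JEL classification: C72, C73, C78

Keywords: repeated games, learning, logit choice, stochastic stability, forgiveness

## 1 Introduction

Learning offers a way of choosing among the many equilibria of a repeated game. In the model of Jindani (2020, 2022), two players hold bounded-memory beliefs about each other's strategies, best respond to them, and abandon them after seeing more than $\tau$ deviations. A player deviates more often when her continuation payoff is low. Equilibria that leave someone badly off are therefore short-lived, and the Kalai–Smorodinsky or the maxmin bargaining solution is selected.

In that model a preference for high payoffs is written into the noise. The more familiar hypothesis about mistakes is that costly ones are rarer than cheap ones (Myerson 1978; Blume 1993). This hypothesis refers only to payoff differences and has no evident connection with welfare. Applied to stage-game actions, it selects the risk-dominant equilibrium of a stag hunt even when that equilibrium is inefficient. I ask what it selects in Jindani's model.

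The answer, for patient and sufficiently tolerant players, is approximate weak efficiency. An equilibrium is overturned only by many mistakes, so it is durable only if mistakes remain costly when they are repeated. A player who keeps making mistakes can lose no more than the equilibrium gives her in excess of what she earns while erring. Durability therefore requires that both players have a lot to lose.

The model also selects the form of punishment. A unit of per-period surplus can deter mistakes in two ways. It can be destroyed for good, which costs $1/(1-\delta)$ once, where $\delta$ is the discount factor. Or it can be withheld for one period after each mistake, which costs about $\tau$ in total. The outcome thus turns on
$$\theta:=(1-\delta)\tau,$$
the ratio of tolerance to the planning horizon. When $\theta>1$, the selected equilibria are nearly weakly efficient after *every* history. When $\theta<1$, they may rely on permanent breakdown.

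Figure 1 shows Jindani's example, whose Kalai–Smorodinsky payoffs are $(2.4,1.6)$. Cost-dependent mistakes select payoffs near $(2,2)$ for every fixed $\theta>0$. The worst continuation payoffs are near $(2,2)$ if $\theta>1$ and near $(0,0)$ if $\theta<1$.

| | C | D |
|---|---|---|
| C | 2, 2 | −1, 3 |
| D | 5, −1 | 0, 0 |

Figure 1: An asymmetric prisoner's dilemma.

Two other selection results are close. Wang and Wu (2026) obtain maxmin selection in Markov games with many players and noisy monitoring, but their exploration rates still depend on payoff levels. Norman (2006) obtains efficient and forgiving equilibria from the hypothesis testing of Foster and Young (2003), by assuming that players are conservative in adopting new hypotheses. I assume neither dissatisfaction nor conservatism, and I know of no counterpart to the threshold at $\theta=1$.

The proof needs bounded-memory equilibria in which every deviation is nearly as costly as possible. McLean, Obara and Postlewaite (2024) study equilibria with a prescribed margin of strictness, without bounding memory, and I use their modified minmax payoff. Mailath and Olszewski (2011) construct essentially strict bounded-memory equilibria using calendar time or rich action sets. Barlo, Carmona and Sabourian (2016) need neither device, but prescribe no margin. Lemma 6 below obtains a prescribed margin with bounded memory and neither device. The idea of marking phases of play by recognisable strings of actions comes from this literature.

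Section 2 describes the learning rule. Section 3 contains the result and its proof.

## 2 The learning rule

The stage game has finite action sets $A_1,A_2$, each with at least two elements, and payoffs $u:A\to\mathbb R^2$, where $A:=A_1\times A_2$. The opponent of $i$ is $j$. Let $V$ be the convex hull of $u(A)$, and let $D:=\max_i(\max u_i-\min u_i)$. Distances are in the maximum norm. A point $v\in V$ is *weakly efficient* if no $v'\in V$ has $v'\gg v$.

Following McLean, Obara and Postlewaite (2024), define for $c\ge0$
$$w_i(c):=\min_{a\in A}\ \max_{a_i'\in A_i}\big[u_i(a_i',a_j)+c\,\mathbf 1\{a_i'\ne a_i\}\big].$$
This is $i$'s minmax payoff when she receives a bonus $c$ for disobeying. In particular, $w:=w(0)$ is the pure minmax point. Each $w_i(\cdot)$ is nondecreasing and 1-Lipschitz, and $w_i(c)\ge\min u_i+c$.

Assume throughout that $V$ has non-empty interior and contains a point $v\gg w$. Let
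$$c^*:=\sup\{c: v\gg w(c)\text{ for some }v\in V\},\qquad X:=\{x\in V:x\ge w(c^*)\}.$$
Then $0<c^*<\infty$, and no $v\in V$ has $v\gg w(c^*)$. The set $X$ is non-empty and its points are weakly efficient. It is the bargaining solution found by following the path $w(c)$ from the minmax point until no joint gain remains.

If every action has a payoff-equivalent copy, then $w(c)=w+(c,c)$, and $X$ maximises the smaller gain over the minmax point, as in the egalitarian solution of Kalai (1977). In a prisoner's dilemma with $w=0$, in which a lone cooperator $i$ receives $-\gamma_i$, we have $w_i(c)=\max\{0,c-\gamma_i\}$.

The game is repeated with perfect monitoring and discount factor $\delta$. A strategy of *memory $k$* is a map $s_i:A^k\to A_i$. For $h\in A^k$, write $ha$ for the $k$-history that results when $a$ is played next. Let $U(s,h)$ be the normalised discounted payoff pair under the profile $s$ from $h$. I omit $s$ when it is clear.

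**Definition 1.** Let $a=(a_i,s_j(h))$. Player $i$'s *loss* from playing $a_i$ at $h$ is
$$\ell_i(h,a_i):=U_i(h)-(1-\delta)u_i(a)-\delta U_i(ha).$$

By the one-shot deviation principle, $s_i$ is a best response to $s_j$ at every history if and only if all of $i$'s losses are non-negative. Losses never exceed $D$.

Fix a tolerance $\tau$, a sample length $m$, a sensitivity $\zeta$ and a noise level $\varepsilon$. As in Jindani 2020, a player has two moods.

> *Certain.* Player $i$ holds a memory-$k$ belief $s_j$ and a memory-$k$ strategy $s_i$ that is a best response to it at every history. At $h$, she chooses actions with probabilities proportional to $1$ for $s_i(h)$ and to
> $$\varepsilon^{1+\zeta\ell_i(h,a_i)}$$
> for each other action $a_i$. Such an action is a *mistake*.
>
> *Uncertain.* She plays a fully mixed action that does not depend on $\varepsilon$.

The first formula is logit choice with a bonus for the planned action. It is the only substantive change to Jindani's rule. It uses nothing but differences in the player's own payoffs.

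Moods are updated at the end of each period.

> *Certain.* She counts the deviations from $s_i$ and from $s_j$ in the last $m-k$ periods. If the total exceeds $\tau$, she becomes uncertain with a fixed probability in $(0,1)$. Otherwise nothing changes.
>
> *Uncertain.* With a fixed probability in $(0,1)$, she draws a belief, draws uniformly a memory-$k$ strategy that is a best response to it at every history, and becomes certain. The distribution of the belief does not depend on $\varepsilon$. It gives positive probability to every memory-$k$ strategy that fits the opponent's last $m-k$ actions.

All randomisations are independent. I assume that
$$\tau>2k,\qquad m\ge|A|^k(\tau+1)+3k,\qquad 0<\zeta<\frac1{\tau D}.\tag{1}$$
The second condition lets players count mistakes that are spread over time. The third is the inertia assumption. It makes any $\tau$ mistakes likelier than any $\tau+1$, and corresponds to inequality 1 in Jindani 2020.

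A state consists of the two moods, with their strategies and beliefs, and the last $m$ action profiles. The rule defines a Markov chain $P^\varepsilon$ on the states.

## 3 The result

For $\varepsilon>0$, any state can lead to any state in which both players are uncertain. Such a state can repeat itself if its history is constant. So $P^\varepsilon$ has one recurrent class, which is aperiodic, and I discard the states outside it. A state is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$. A *limit set* is a recurrent class of $P^0$.

Under a memory-$k$ profile $s$, play from $h$ eventually enters a cycle of $k$-histories. Let $g(h)$ be the average payoff pair on that cycle.

**Definition 2.** The *floor* of $s$ is the pair $p$ with $p_i:=\min_h g_i(h)$.

Call $(v,p)\in V\times V$ *admissible* if $v\ge p\ge w$. For such a pair, let
$$\Delta(v,p):=\min_i(v_i-p_i),\qquad c(p):=\max\{c\geq 0:w(c)\le p\},$$
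$$F_\theta(v,p):=\Delta(v,p)+\theta c(p).$$
The first term of $F_\theta$ is the cost of a breakdown from $v$ to $p$. The second is the cost of the mistakes made afterwards. Let $F_\theta^*$ be the supremum of $F_\theta$ over admissible pairs with $v\gg p\gg w$ and $p$ in the interior of $V$.

**Theorem 1.** *Fix $\lambda>0$ and $\theta_0>0$. For each sufficiently large $k$ there is $\delta_k<1$ such that the following holds whenever $\delta>\delta_k$, condition (1) holds and $\theta\ge\theta_0$. In every stochastically stable limit set, both players are certain, their beliefs are correct, and they use a fixed subgame-perfect equilibrium $s$. Moreover:*

1. *In every state of the limit set, continuation payoffs are within $\lambda$ of a weakly efficient point.*
2. *If $\theta\ge1+\lambda$, then $U(s,h)$ is within $\lambda$ of $X$ for every $h\in A^k$.*
3. *The average payoff $v$ in the limit set and the floor $p$ of $s$ form an admissible pair, and $F_\theta(v,p)\ge F^*_\theta-\lambda(1+\theta)$.*

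Unless some feasible $p$ has $c(p)>c^*$, lemma 8 shows that $F^*_\theta$ is the supremum over all admissible pairs. Part 3 then says that the payoff and the punishment together nearly maximise $F_\theta$. It also shows that the threshold in part 2 cannot be lowered.

**Corollary 1.** *Suppose that $w\in V$, that $w_i(c)=w_i+\max\{0,c-\gamma\}$ for both players and some $\gamma\ge0$, and that $X=\{x\}$ with $x_1-w_1=x_2-w_2$. Then theorem 1 holds with two further conclusions. The payoff $v$ is within $\lambda$ of $x$. If $\theta\le1-\lambda$, then $U(s,h)$ is within $\lambda$ of $w$ for some $h$.*

The corollary covers figure 1 and every symmetric prisoner's dilemma.

The proof compares the costs of transitions. A transition whose probability is of order $\varepsilon^r$ has *cost* $r$. So a mistake with loss $\ell$ costs $1+\zeta\ell$, and all other possible events are free. The *resistance* $r(\omega,\omega')$ is the least total cost of a path from the limit set $\omega$ to the limit set $\omega'$. An *$\omega$-tree* gives every other limit set one outgoing edge, in such a way that following the edges always leads to $\omega$. I use the tree theorem for regular perturbations of Markov chains, which here reads as follows.

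**Theorem A** (Young 1993, theorem 4). *A state is stochastically stable if and only if it lies in a limit set $\omega$ such that some $\omega$-tree has the least total resistance among all trees, whatever their root.*

Let the *radius* $r(\omega)$ be the least cost of reaching, from $\omega$, a state with an uncertain player. Call $\omega$ an *equilibrium limit set* if both players are certain and have correct beliefs. These sets correspond one-to-one to pairs consisting of a memory-$k$ subgame-perfect equilibrium and one of its cycles. Lemma 6 will show that one exists for large $k$ and $\delta$, and I assume this in the meantime.

**Lemma 1.** *In any limit set, both players are certain and keep the same strategies and beliefs. If $\omega'\ne\omega$ is an equilibrium limit set, then $r(\omega,\omega')\le r(\omega)$.*

*Proof.* From a state with an uncertain player, the following events are free. She contradicts her opponent's belief, if he has one, until he too is uncertain. Both then play the cycle of $\omega'$ for $m$ periods and adopt its strategies and beliefs. This gives the inequality. It also shows that states with an uncertain player are transient under $P^0$. Strategies and beliefs change only through such states. □

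The next lemma adapts lemma 4 of Jindani 2020.

**Lemma 2.** *A path from an equilibrium limit set to a state with an uncertain player contains at least $\tau+1$ mistakes. Every other limit set has radius less than $\tau+1$.*

*Proof.* In an equilibrium limit set each player's count is zero, and only mistakes can raise it.

In any other limit set, the profiles that the two players have in mind disagree at some $k$-history. Let them play its entries in order, stopping at the first history at which their profiles disagree. This takes at most $2k$ mistakes, each counted by both players. Now let each follow her own strategy for one period. One of them counts a deviation although no mistake was made. Let her make mistakes until her count exceeds $\tau$. The path takes at most $k+1+\tau\le m-k$ periods and at most $\tau$ mistakes. Its cost is at most $\tau(1+\zeta D)<\tau+1$. □

I now bound the radius of an equilibrium limit set from above. For fixed $k$, let $\xi$ be the largest distance between $U(h)$ and $g(h)$ over all memory-$k$ profiles and histories. There are finitely many of these, so $\xi\to0$ as $\delta\to1$. Definition 1 can be rewritten as
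$$\ell_i(h,a_i)=U_i(h)-U_i(ha)+(1-\delta)\big(U_i(ha)-u_i(a)\big),\tag{2}$$
so that
$$\big|\ell_i(h,a_i)-\big(g_i(h)-g_i(ha)\big)\big|\le2\xi+(1-\delta)D.\tag{3}$$

With two players and bounded memory, a history need not reveal who deviated (Barlo, Carmona and Sabourian 2009). This forces the two players' worst punishments to occur together at some history.

**Lemma 3.** *Fix $k$ and let $\delta$ be close enough to 1. Let $s$ be a memory-$k$ subgame-perfect equilibrium with floor $p$. Then $p\ge w$, and $g_i$ never increases while $j$ follows $s$. From any history, either player $i$ can reach a history with $g_j=p_j$ in $k$ periods while $j$ follows $s$. Consequently $g(h)=p$ for some $h$, and $p\in V$.*

*Proof.* For fixed $k$, the values of $g_i$ lie in a finite set. The first two claims therefore follow from $U_i\ge w_i$ and from (3) with $\ell_i\ge0$.

Take any $h$, and take $h'$ with $g_j(h')=p_j$. Define recursively
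$$a^t_i:=s_i(h'a^1\cdots a^{t-1}),\qquad a^t_j:=s_j(ha^1\cdots a^{t-1}),\qquad t=1,\dots,k.$$
The history $h''=(a^1,\dots,a^k)$ is reached from $h$ with $j$ following $s$. It is also reached from $h'$ with $i$ following $s$, so $g_j(h'')=p_j$. Repeating the argument from $h''$ with the roles exchanged brings $g_i$ to $p_i$ and leaves $g_j$ at $p_j$. □

**Lemma 4.** *Fix $k$ and $\lambda>0$. For $\delta$ close enough to 1 and all parameters satisfying (1), an equilibrium limit set $\omega$ with average payoff $v$ and floor $p$ has*
$$r(\omega)\le\tau+1+\zeta\big[F_\theta(v,p)+\lambda(1+\theta)\big].$$

*Proof.* Choose $i$ with $v_i-p_i=\Delta(v,p)$. Starting in $\omega$, let $i$ bring $g_j$ to $p_j$, and then let $j$ bring $g_i$ to $p_i$, as in lemma 3. This takes $2k$ periods and at most $2k$ mistakes. In the first stage $g_i$ falls by at most $v_i-p_i$, and in the second $g_j$ is constant. By (3), the losses total at most $\Delta(v,p)+2k(2\xi+(1-\delta)D)$.

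Let $c':=c(p)+\lambda$. Some player $l$ has $w_l(c')>p_l$. Since there are finitely many possible floors, we may assume $\xi<w_l(c')-p_l$. From now on, let $l$'s opponent follow $s$. At each $h$, let $l$ choose an action with
$$u_l(a)+c'\,\mathbf 1\{a_l\ne s_l(h)\}\ge w_l(c').$$
Along this path $g_l=p_l$, so $U_l<w_l(c')$. By (2),
$$\ell_l(h,a_l)\le U_l(h)-U_l(ha)+(1-\delta)c'\,\mathbf 1\{a_l\ne s_l(h)\}.$$

Any $|A|^k$ consecutive periods of this stage contain a mistake. Otherwise they would contain a cycle of $s$ paying $l$ at least $w_l(c')>p_l$ in every period, contradicting $g_l=p_l$.

Stop when $\tau+1$ mistakes have been made in all. By (1) they all fall within the last $m-k$ periods, so a player can become uncertain. The losses in the last stage telescope to at most $2\xi+(1-\delta)(\tau+1)c'$. The total loss is therefore at most $F_\theta(v,p)+\lambda\theta$, plus a term that is independent of $\tau$ and vanishes as $\delta\to1$. □

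The next two lemmas construct equilibria that nearly attain this bound. The first gives a profile, not itself required to be an equilibrium, with which each player holds the other down.

**Lemma 5.** *Let $c,\eta>0$. There are an integer $K$, a memory-$2K$ profile $\sigma$ and a function $\varphi:A^{2K}\to\mathbb R^2$ such that, for each $i$ and whenever $a_j=\sigma_j(h)$,*
$$\varphi_i(h)\ge u_i(a)+c\,\mathbf 1\{a_i\ne\sigma_i(h)\}-w_i(c)-\eta+\varphi_i(ha).$$

*Proof.* Let $q^i\in A$ attain the minimum in $w_i(c)$, and put $a^*:=(q^2_1,q^1_2)$. Take $K\ge\max\{2,2D/\eta\}$.

Call a period *stuck* if the preceding $K$ profiles are identical. Call it *marked* if it is stuck or its profile is not $a^*$. It is *attributed to $i$* if it is not stuck and its profile differs from $a^*$ in coordinate $i$ only.

A period that is not stuck has a marked period among its $K$ predecessors. It has *type $i$* if the latest of these is attributed to $i$, and *type 0* if the latest is attributed to nobody. Let $\sigma$ prescribe:

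- $q^i$ in a period of type $i$;
- $a^*$ in a period of type 0;
- in a stuck period, a profile differing from the repeated one in both coordinates.

This profile has memory $2K$.

Consider $T$ periods, from any history, in which $j$ follows $\sigma$. The quantity $u_i(a)+c\,\mathbf 1\{a_i\ne\sigma_i(h)\}-w_i(c)$ is always at most $D$. It is at most zero in periods of type $i$, and in periods of type 0 in which $i$ conforms. Three kinds of period remain.

*Stuck periods.* Player $j$ changes action in such a period, so they are at least $K$ apart. There are at most $T/K+1$.

*Periods of type $j$.* Suppose $t+1$ has type $j$. If $t$ is marked, it is attributed to $j$, and so has type $j$, because $j$ plays $a_j^*$ in the other types. If $t$ is unmarked, it has the same type as $t+1$. In both cases $t$ has type $j$ and $i$ plays $a_i^*$, so the profile at $t$ is $q^j$. The periods of type $j$ thus form an initial segment. Its length is at most $K$, since $K$ repetitions of $q^j$ make the next period stuck.

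*Periods of type 0 in which $i$ deviates.* Such a period is attributed to $i$, and all later periods have type $i$ until one is stuck. There are at most $T/K+2$.

Hence the sum of $u_i(a)+c\,\mathbf 1\{a_i\ne\sigma_i(h)\}-w_i(c)-\eta$ along the path is at most $D(K+3)$. Let $\varphi_i(h)$ be the supremum of this sum over all such finite paths from $h$, including the empty one. □

**Lemma 6.** *Let $c>0$, $v^0\in V$ and $p^0\in\operatorname{int}V$ satisfy $v^0\gg p^0\gg w(c)$. Let $0<d<\Delta(v^0,p^0)$ and $M\ge c$. For all large $k$, there are a memory-$k$ profile $s$ and a partition of $A^k$ into $H_0,H_1,H_2$ such that:*

*(a) The profile has exactly two cycles, an upper one in $H_0$ and a lower one in $H_2$. Play under $s$ leads from $H_0$ to the upper cycle.*

*(b) No action profile leads directly from $H_0$ to $H_2$. Only deviations lead from $H_0$ to $H_1$ or from $H_1$ to $H_2$. At some history on the lower cycle, a simultaneous deviation leads to $H_0$.*

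*(c) For $\delta$ close to 1, every deviation has loss at least $(1-\delta)M$ in $H_0$, at least $d$ in $H_1$, and at least $(1-\delta)c$ in $H_2$. Losses in $H_2$ tend to zero as $\delta\to1$.*

In particular, $s$ is subgame perfect for $\delta$ close to 1. The three sets can be read as cooperation, warning and breakdown.

*Proof.* I treat histories as extending infinitely into the past. The profile and the partition will depend on boundedly many recent periods, and any larger $k$ will do. A *word* is a finite sequence of action profiles.

*Step 1: the lower payoff.* Choose $\eta>0$ with $p^0_i\ge w_i(c)+5\eta$ for both $i$, and take $\sigma,\varphi$ from lemma 5. Let $p$ be the average payoff of a word containing every profile. Such points are dense in $V$. For any word $x$, let $z(x)$ be the sum of $u(a)-p$ over its entries. The set $G$ of all values of $z$ is a group, because deleting one $a$ from the word that defines $p$ gives the value $-z(a)$.

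We can choose $p$ arbitrarily near $p^0$ so that every point of $\mathbb R^2$ is within $\eta$ of $G$. To see this, note that $G$ contains all differences $u(a)-u(a')$, and hence a full-rank lattice $\Lambda$ that does not depend on $p$. It also contains the integer multiples of $u(a)-p$ for a fixed $a$. By Kronecker's theorem, there are points $p'$ arbitrarily near $p^0$ for which the multiples of $u(a)-p'$ are dense modulo $\Lambda$. Finitely many of them come within $\eta/2$ of every point modulo $\Lambda$. So any $p$ close enough to $p'$ works.

Fix such a $p$ with $p_i\ge w_i(c)+4\eta$ and $\Delta(v^0,p)>d$. Round each value of $\varphi$ to a point $\psi(h)\in G$ within $\eta$ of it. Whenever $a_j=\sigma_j(h)$, lemma 5 gives
$$\psi_i(h)\ge z_i(a)+c\,\mathbf 1\{a_i\ne\sigma_i(h)\}+\eta+\psi_i(ha).\tag{4}$$

*Step 2: accounts.* A *break* is a period whose profile is not the one $\sigma$ prescribes. Let $n(h)$ be the number of periods played since the last break. Fix a word $e$ of length $2K+1$ that ends in a break, and let $\rho_n$ be the $n$ profiles that $\sigma$ generates after $e$. Choose words $\alpha$ and $\beta$, both ending in $e$, such that $z(\alpha)=0$ and the average payoff $v'$ of $\beta$ has $\Delta(v',p)>d$. Put $J:=|\alpha|+1$.

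Fix a memory-$2K$ profile $\bar\sigma$ that always differs from $\sigma$ in both coordinates. Playing $\bar\sigma(h)$ when $n(h)=J$ is a *bonus break*. Let $f$ be $\rho_J$ followed by the bonus break.

Take $\Gamma\in G$ with $\Gamma\gg0$ and an integer $L>J+|\beta|$, both to be chosen large below. Define the *account* $Y(h)\in G$ as follows.

- Immediately after a break, $Y(h)=\psi(h)$, plus $\Gamma$ if it was a bonus break.
- In each of the next $L$ periods, as long as there is no further break, $z(a)$ is subtracted from it.
- If $n(h)>L$, then $Y(h)=\Gamma$.

By (4),
$$Y_i(h)\ge\psi_i(h)+\eta\,n(h)\quad\text{when }n(h)\le L.\tag{5}$$
If $n(h)\le J$ and the last break was not a bonus break, then $Y_i(h)\le C$, where $C:=\max_{i,h}\psi_i(h)+JD$. Call a vector *safe* if both coordinates are at least $C+D+c+\eta$. Let $y^*$ be the account after any history ending in $ef$.

To each $h$ with $n(h)\ge L$, assign a *script*
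$$\pi(h):=\bar\sigma(h)\,\alpha\,a^1\alpha\,a^2\alpha\cdots a^r\alpha\,f\qquad\text{with }z(\pi(h))=Y(h)-y^*.$$
Suitable $a^1,\dots,a^r$ exist because $G$ is a group. Let them depend only on $Y(h)$ and $\bar\sigma(h)$, so that there are finitely many scripts.

Order these profiles evenly: if $a$ occurs $N_a$ times, give its copies the dates $1/N_a,2/N_a,\dots,1$, and sort by date. Each prefix of $a^1\cdots a^r$ then contains, for some $t\in[0,1]$, within one of $tN_a$ copies of every $a$. So for each prefix $x$ of $\pi(h)$, the vector $Y(h)-z(x)$ lies within a constant distance of the segment from $Y(h)$ to $y^*$. The constant does not depend on $\Gamma$ or $L$. Using (5), take $\Gamma$ and $L$ so large that all these vectors are safe.

A script begins with a break, and each copy of $\alpha$ ends with one. Therefore $n\le J$ after every non-empty prefix, with equality only just before the last entry. In particular, the last entry is the only bonus break in a script.

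*Step 3: a forgiving equilibrium.* Say that $h$ is *in a script* if $h=h'x$, where $n(h')\ge L$ and $x$ is a proper, possibly empty, prefix of $\pi(h')$. This representation is unique, since $J<L$. At such a history, let $s^-$ prescribe the next entry of the script, and put $B(h):=Y(h')-z(x)$. At all other histories, let $s^-(h):=\sigma(h)$ and $B(h):=Y(h)$. By construction,
$$B(h)=z(a)+B(ha)\quad\text{for }a=s^-(h).\tag{6}$$

From any history, $s^-$ eventually completes a script. The history then ends in $ef$, which determines the next $L$ periods and the next script. So $s^-$ has a single cycle, which contains a history with $n=L$. By (6), its average payoff is $p$.

I claim that if $i$ alone deviates from $s^-$, producing $a$, then
$$B_i(h)-z_i(a)-B_i(ha)\ge c+\eta.\tag{7}$$
If $h$ is not in a script, $a$ is a break but not a bonus break. So $B(ha)=\psi(ha)$, and (7) follows from (4) and (5).

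Suppose $h$ is in a script. At the first and last entries, the prescription is $\bar\sigma(h)$, so $a$ is again a break but not a bonus break. At any other entry, $n(h)<J$ and the last break was not a bonus break. In each case $n(ha)\le J$, the last break in $ha$ is not a bonus break, and $ha$ is not in a script. Thus $B_i(ha)\le C$. Since $B(h)$ is safe, (7) follows.

Let $h^t$ be the history after $t$ periods of play under $s^-$ from $h$. By (6),
$$\frac{U(h)-p}{1-\delta}=B(h)-(1-\delta)\sum_{t\ge1}\delta^{t-1}B(h^t).$$
As $\delta\to1$, the subtracted term tends to the mean of $B$ on the cycle, whatever $h$ is. By (2),
$$\frac{\ell_i(h,a_i)}{1-\delta}\longrightarrow B_i(h)-z_i(a)-B_i(ha).\tag{8}$$
So under $s^-$, losses from deviations tend to zero and eventually exceed $(1-\delta)c$.

*Step 4: the upper cycle.* Put $\pi_0:=\beta^N\rho_{L+1}$, with $N$ so large that its average payoff $v$ satisfies $\Delta(v,p)>d$. Put $\pi_1:=\alpha^{N'}\pi_0$, with $N'\ge1$ to be chosen.

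Let $H_0$ consist of the histories $h'x$ such that $n(h')=L+1$ and $x$ is a proper, possibly empty, prefix of $\pi_0$. Let $H_1$ consist of the histories $h'xax'$ such that $h'$ and $x$ are as before, $a$ is not the next entry of $\pi_0$, and $x'$ is a proper, possibly empty, prefix of $\pi_1$. Let $H_2$ contain the rest. Let $s$ continue $\pi_0$ on $H_0$, continue $\pi_1$ on $H_1$, and equal $s^-$ on $H_2$.

To check that this is well defined, follow $n$ along $h'x$ or $h'xax'$. It exceeds $L$ until the first break. Within a closing word $\rho_{L+1}$, it counts the entries played. Elsewhere it is at most $|\alpha|+|\beta|<L$, because each $\alpha$ and $\beta$ ends in a break and any deviation from $\rho_{L+1}$ is a break. So $n$ returns to $L+1$ only when $\pi_0$ or $\pi_1$ is completed. The representations are therefore unique, and $H_0$ and $H_1$ are disjoint. Moreover, every deviation in $H_0$ starts $\pi_1$, and every deviation in $H_1$ leads to $H_2$.

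Play leaves $H_2$ exactly when $\sigma(h)$ is played at a history with $n(h)=L$. There $s$ prescribes $\bar\sigma(h)$, so both players must deviate. It follows that $H_2$ contains the cycle of $s^-$, and that payoffs and losses in $H_2$ are those of step 3. From $H_0\cup H_1$, play settles into repeating $\pi_0$. This proves (a), (b) and the claims about $H_2$.

In $H_1$, the loss from a deviation by $i$ tends to $v_i-p_i>d$, by (3).

Finally, for $h\in H_0\cup H_1$, let $B^+(h)$ be the sum of $u(a)-v$ over the unplayed part of the current word. Then (6), and hence (8), holds within $H_0\cup H_1$ with $B^+$ for $B$ and $v$ for $p$. At the start of $\pi_1$, $B^+=N'|\alpha|(p-v)$. For a deviation in $H_0$, the limit in (8) is therefore at least $N'|\alpha|d-(|\pi_0|+1)D$. Choose $N'$ so that this exceeds $M$. □

The two cycles of this equilibrium are distinct limit sets, and play can pass between them without anyone becoming uncertain. So the resistance of a transition need not depend only on its origin, as it is taken to in lemma 3 of Jindani 2020. The warning phase deals with this. Two mistakes are needed in either direction, and the way down is the more expensive.

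**Lemma 7.** *Fix $\lambda,\theta_0>0$. For each large $k$, all $\delta$ close enough to 1, and all parameters satisfying (1) and $\theta\ge\theta_0$, every stochastically stable limit set $\omega$ is an equilibrium limit set, and*
$$r(\omega)\ge\tau+1+\zeta\big[F_\theta^*-\lambda(1+\theta)\big].$$

*Proof.* Take $c,v^0,p^0,d$ as in lemma 6, with $M:=c+D/\theta_0$. Let $\omega^+$ and $\omega^-$ be the limit sets of the upper and lower cycles. Fix $\kappa\in(0,d)$. Take $\delta$ so close to 1 that (c) holds, $d\ge(1-\delta)c$, and losses in $H_2$ are at most $\kappa/2$. Then
$$r(\omega^-)\ge\tau+1+\zeta\theta c,\qquad r(\omega^+)\ge\tau+1+\zeta(d+\theta c),$$
$$r(\omega^+,\omega^-)\ge2+\zeta d,\qquad r(\omega^-,\omega^+)\le2+\zeta\kappa.$$

The first bound follows from lemma 2, since every mistake has loss at least $(1-\delta)c$. For the second, either some mistake is made in $H_1$, or all are made in $H_0$. In the latter case the losses total at least $\theta M\ge\theta c+d$. For the third, a path either passes through uncertainty or contains a mistake in $H_0$ and another in $H_1$. The fourth comes from the simultaneous deviation in (b).

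Take an $\omega$-tree of least total resistance. Any path from $\omega^+$ or $\omega^-$ to a third limit set must pass through uncertainty, so its cost is at least the radius of its origin. In particular, any edge out of $\omega^+$ costs at least $2+\zeta d$. Hence $\omega\ne\omega^-$, since otherwise replacing that edge by $\omega^-\to\omega^+$ would give a cheaper tree.

I claim that
$$r(\omega)\ge\tau+1+\zeta(d-\kappa+\theta c).\tag{9}$$
This is clear if $\omega=\omega^+$. Otherwise there are two cases.

If the edge out of $\omega^+$ does not go to $\omega^-$, replace it by $\omega\to\omega^+$. The result is an $\omega^+$-tree, so theorem A and lemma 1 give $r(\omega)\ge r(\omega^+)$.

If that edge goes to $\omega^-$, the edge out of $\omega^-$ goes to a third limit set. Replace the two edges by $\omega^-\to\omega^+$ and $\omega\to\omega^+$. This again gives an $\omega^+$-tree, so
$$r(\omega)\ge r(\omega^-)+r(\omega^+,\omega^-)-r(\omega^-,\omega^+).$$
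In both cases (9) follows. By lemma 2, $\omega$ is an equilibrium limit set.

It remains to make the bound uniform in $\theta$. Given a pair $(v,p)$ in the definition of $F^*_\theta$, lemma 6 applies with $c=c(p)$, $v^0=v$ and $p^0$ slightly above $p$. So the supremum of $d+\theta c$ over the permitted pairs $(d,c)$ is at least $F_\theta^*$. These pairs form a bounded set, and finitely many of them approximate all the others to within $\lambda/2$. Take $k$ and $\delta$ large enough for each of these, with $\kappa<\lambda/2$. □

The last lemma concerns only the stage game.

**Lemma 8.** *We have $F_\theta^*\ge\theta c^*$. If $(v,p)$ is admissible and $c(p)\le c^*$, then $F_\theta(v,p)\le F_\theta^*$ and $\Delta(v,p)+c(p)\le c^*$.*

*Proof.* For each $c<c^*$ there are $y\in\operatorname{int}V$ and $y'\in V$ with $y'\gg y\gg w(c)$. This gives the first claim.

If $c(p)=c^*$, then $p\in X$, so $\Delta(v,p)=0$ and the other claims follow. Suppose $c(p)<c^*$, and take $y,y'$ for $c=c(p)$. Proper convex combinations of $(v,p)$ and $(y',y)$ are among the pairs defining $F_\theta^*$, and their second components exceed $w(c(p))$. Letting them tend to $(v,p)$ gives $F_\theta(v,p)\le F_\theta^*$. Finally, if $0\le t<\Delta(v,p)$, then $v\gg p+(t,t)\ge w(c(p)+t)$, so $c(p)+t\le c^*$. □

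*Proof of theorem 1.* Lemmas 3, 4 and 7 give the statement about equilibrium and part 3. Apply part 3 with a small $\lambda'$ in place of $\lambda$, and take $\delta$ close enough to 1 that $\xi<\lambda/2$.

If $c(p)>c^*$, then $g(h)\ge p\ge w(c^*)$ for every $h$. So every $g(h)$ lies in $X$, and parts 1 and 2 hold. Suppose instead that $c(p)\le c^*$.

Let $\theta\ge1+\lambda$. By lemma 8,
$$\theta c^*-\lambda'(1+\theta)\le F_\theta(v,p)\le c^*+(\theta-1)c(p).$$
Hence $c^*-c(p)\le\lambda'(2+\lambda)/\lambda$. Every $g(h)$ lies in $\{x\in V:x\ge w(c(p))\}$, and these compact sets shrink to $X$ as $c(p)\uparrow c^*$. For small $\lambda'$ this proves part 2, and part 1 for these $\theta$.

Let $\theta<1+\lambda$. Put $\chi(v):=\max_{v'\in V}\min_i(v_i'-v_i)$, a continuous function on $V$ that vanishes exactly at the weakly efficient points. If $v'$ attains the maximum, lemma 8 gives
$$F_\theta(v,p)+\chi(v)\le F_\theta(v',p)\le F_\theta^*.$$
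So $\chi(v)\le\lambda'(2+\lambda)$. For small $\lambda'$, part 1 follows by compactness. □

*Proof of corollary 1.* Normalise $w=0$ and write $x=(E,E)$. Then $c(p)=\gamma+\min_ip_i$ and $c^*=\gamma+E$. Use part 3 with a small $\lambda'$, and note that $\Delta(v,p)\le\min_iv_i-\min_ip_i$.

If $\theta\ge1$, then $F_\theta(v,p)\le\theta(\gamma+\min_iv_i)$, while $F_\theta^*\ge\theta(\gamma+E)$. If $\theta\le1$, lemma 8 gives $F_\theta^*\ge F_\theta(x,0)=E+\theta\gamma$, so
$$E-2\lambda'\le\Delta(v,p)+\theta\min_ip_i\le\min_iv_i-(1-\theta)\min_ip_i.$$
In both cases $\min_iv_i\ge E-2\lambda'$, so $v\to x$ as $\lambda'\to0$.

If $\theta\le1-\lambda$, the display and $\min_iv_i\le E$ also give $\min_ip_i\le2\lambda'/\lambda$. Hence $\Delta(v,p)\to E$. Since $0\le p_i\le v_i-\Delta(v,p)$, we obtain $p\to0$. By lemma 3, $g(h)=p$ for some $h$. □

## 4 Conclusion

Efficiency in repeated-game learning does not require that players react to dissatisfaction. Under the conditions of theorem 1, it is enough that costly mistakes are somewhat rarer than cheap ones. Because the cost of a mistake depends on what follows it, the same force also selects punishments. In the games of corollary 1, players whose tolerance exceeds their horizon learn to forgive, while less tolerant players reach nearly the same payoffs under the threat of breakdown.

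The division of the surplus has a different source from that in Jindani's model. It depends on what players earn when they err, such as the payoff of a lone cooperator. It also depends on their relative sensitivity to losses, since giving them different values of $\zeta$ amounts to rescaling their payoffs.

The theorem does not cover more than two players, logit choice without inertia, or the limit $\delta\to1$ with $\tau$ fixed. In that last case, isolated mistakes in the equilibria of lemma 6 carry almost no loss, and I do not know whether efficiency survives.
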